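# Sequential Kernel Herding Forgets Its Errors: Horizon-Free Bounds for Arbitrary Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential kernel herding (SKH) was introduced by Lacoste-Julien, Lindsten and Bach as a particle filter that replaces sampling with kernel quadrature. Their consistency theorem bounds the filtering error by the quadrature error $\epsilon$ times a factor that generally grows exponentially with the horizon. In this paper, we remove this factor for a class of non-compact models that includes unstable and partially observed systems. For observations with bounded misfit, the error is $O(\epsilon)$ at all times, whereas the best general perturbation bound known to us is $O(\epsilon\log(1/\epsilon))$. For arbitrary observations, a restart rule gives the bound $O(\epsilon\Lambda_T)$, where $\Lambda_T$ is an explicit fading-memory function of the data. It is tight for stationary data, even under a misspecified model. The bounds are deterministic and hold for every quadrature rule. We also show that exponential growth can really occur with the plain Gaussian kernel under partial observation, and that a tail weight in the kernel prevents it.

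## 1 Introduction

In this paper, we study how the errors of a quadrature rule accumulate when it is used at every step of a Bayesian filter. We work with a state-space model on $\mathbb R^d$,
$$x_{t+1}\mid x_{1:t}\sim p(x_{t+1}\mid x_t),\qquad y_t\mid x_{1:t}\sim p(y_t\mid x_t),$$
whose densities may depend on $t$. The observations are a fixed sequence and need not come from the model.

Lacoste-Julien et al. (2015), hereafter LLB, choose the particles by Frank-Wolfe optimization of the maximum mean discrepancy (MMD). Their Theorem 2 transfers any quadrature rate to the filter over a fixed horizon. Long horizons raise three difficulties: *(1)* optimized particles are biased, so their errors need not cancel; *(2)* under partial observation, the likelihood does not immediately remove misplaced mass; and *(3)* a long record contains outliers, one of which may be enough to lose the state.

**Contributions.** We replace the exponential factor of LLB by geometrically decaying weights, keeping the bound linear in the quadrature errors (Theorem 1). With restarts, we extend the bound to all times and to outliers of any size (Theorem 2). We verify the assumptions for detectable models, with an explicit bandwidth condition in the linear Gaussian case, and obtain time-uniform rates faster than Monte Carlo. Finally, we show that the tail weight, the dependence on the data and the restarts cannot simply be dropped (Theorem 5).

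## 2 Quadrature rules in a RKHS

### 2.1 Measuring the quadrature error

Let $\kappa$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$. The mean element of a finite signed measure $\nu$ is $\mu(\nu)=\int\kappa(x,\cdot)\,d\nu(x)$. Whenever we use it, we assume $\int\sqrt{\kappa(x,x)}\,d|\nu|<\infty$. We write $\nu(g)=\int g\,d\nu$ and $\mathrm{MMD}(p,q)=\|\mu(p-q)\|_{\mathcal H}$. The total variation norm is $\|\nu\|=|\nu|(1)$.

If $\kappa(x,x)\le R^2$, then $\mathrm{MMD}(p,q)\le R\|p-q\|$. In that case, $N$ Frank-Wolfe steps with exact vertex search achieve an MMD of at most $2R/\sqrt N$ (Bach et al., 2012; LLB, Theorem G.1).

### 2.2 Example: a tail-weighted kernel

Let $\kappa$ be a Gaussian or Matérn kernel with $\kappa(x,x)=1$. Given a centre $\xi_t$ and $0\le\alpha<1/2$, set
$$\kappa_t(x,x')=\tfrac12\Big(1+e^{\alpha|x-\xi_t|^2+\alpha|x'-\xi_t|^2}\Big)\kappa(x,x'). \tag{1}$$
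The choice $\alpha=0$ gives back $\kappa$. The mean map $\mu_t$ of $\kappa_t$ satisfies
$$2\|\mu_t(\nu)\|_{\mathcal H_t}^2=\|\mu(\nu)\|_{\mathcal H}^2+\|\mu(e^{\alpha|\cdot-\xi_t|^2}\nu)\|_{\mathcal H}^2. \tag{2}$$
For Gaussian $\kappa$, the mean element of a Gaussian mixture is still available in closed form.

## 3 Sequential kernel herding

### 3.1 The filtering recursion

Let $o_t(x)\propto p(y_t\mid x)$ be positive and bounded, scaled so that $o_t\le1$. Define
$$f_t(x',x)=o_t(x)p(x'\mid x),\qquad (F_t\nu)(dx')=\Big(\int f_t(x',x)\,d\nu(x)\Big)dx'.$$
The exact predictive distributions satisfy $p_{t+1}=F_tp_t/W_t$, where $W_t=p_t(o_t)$.

> **Algorithm 1 (SKH).** Set $\tilde p_1=p_1$. For $t=1,2,\dots$:
> 1. Choose a probability measure $\hat p_t$ approximating $\tilde p_t$, with error $\hat\epsilon_t=\|\mu_t(\hat p_t-\tilde p_t)\|_{\mathcal H_t}$.
> 2. Set $\hat W_t=\hat p_t(o_t)$ and $\tilde p_{t+1}=F_t\hat p_t/\hat W_t$.

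In this section, the spaces $\mathcal H_t$ and the rule in step 1 are arbitrary. We bound
$$e_T=\|\tilde p_T-p_T\|.$$
For a kernel bounded by $R^2$, the error studied by LLB satisfies $\mathrm{MMD}(\hat p_T,p_T)\le\hat\epsilon_T+Re_T$. When SKH uses (1), the error in the MMD of $\kappa$ is at most $\sqrt2\,\hat\epsilon_T+e_T$.

### 3.2 Misfit and restarts

We describe the data by a reference path $(\xi_t)$ and *misfits* $E_t\ge1$. With Gaussian noise, $E_t$ will be one plus the squared residuals of that path. Let $B_t(r)$ be the closed ball of radius $r$ around $\xi_t$. We assume that, for some $K\ge1$ and all $t$:

**(A1) Local bounds.** We have $p(x'\mid x)\le K$, and $o_t\ge e^{-KE_t}$ on $B_t(1)$. For each $r\ge1$ there is $k_r\in(0,1]$ such that $p(x'\mid x)\ge k_re^{-KE_t}$ for $x\in B_t(r)$ and $x'\in B_{t+1}(r)$.

**(A2) Drift.** There are functions $V_t\ge1$, bounded on $B_t(r)$ uniformly in $t$ for each $r$, and a nondecreasing unbounded function $\psi\ge1$, such that
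$$\int f_t(x',x)\,V_{t+1}(x')\,\psi(|x'-\xi_{t+1}|)\,dx'\le e^{KE_t}V_t(x).$$
Moreover, $p_1(V_1)\le K\,p_1(B_1(1))$.

**(A3) Kernel.** For all $\nu$, we have $|F_t\nu|(V_{t+1})\le e^{KE_t}\|\mu_t(\nu)\|_{\mathcal H_t}$.

Assumption (A3) plays the role of the nuclear norm condition of LLB. The drift in (A2) includes the likelihood, so the dynamics may be unstable.

Fix $b\ge1$. The data enter our bounds only through the CUSUM statistic (Page, 1954):
$$w_1=0,\qquad w_{t+1}=\max(0,\,w_t+E_t-b),\qquad \bar w_{s,t}=\max_{s\le u\le t}w_u.$$

*SKH with restarts* has parameters $\epsilon\in(0,1)$ and $\gamma>0$. Whenever $w_t>\gamma\log(1/\epsilon)$, it replaces $\tilde p_t$, before step 1, by a distribution $g_t$ with $g_t(V_t)\le Kg_t(B_t(1))$. To run it online, $\xi_t$, $w_t$ and $g_t$ must be computable from $y_{1:t-1}$. Resetting a poorly fitting filter is an established device in robotics (Lenser and Veloso, 2000).

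### 3.3 Convergence theory

**Theorem 1 (Contraction for SKH).** *Assume (A1)–(A3). There are $C<\infty$ and $\lambda\in(0,1)$, depending only on $b$, $d$, $\psi$ and the constants in the assumptions, with the following property. Set*
$$D_T=C\sum_{t<T}\lambda^{T-t}e^{C\bar w_{t,T}}\,\hat\epsilon_t.$$
*For every run of Algorithm 1 and every $T\ge2$:*

1. *$\max_{t\le T}e_t\le2\max_{t\le T}D_t$.*
2. *If $D_t\le1$ for all $t\le T$, then $e_T\le D_T$ and $|\hat W_{T-1}/W_{T-1}-1|\le D_T$.*

*In particular, if $E_t\le b$ for all $t$, then*
$$\sup_{T\ge1}e_T\le\frac{2C}{1-\lambda}\,\sup_{t\ge1}\hat\epsilon_t. \tag{3}$$

In Theorem 2 of LLB, the error $\hat\epsilon_t$ carries the weight $\chi_t\prod_{k=t}^{T-2}\rho_k$. Here $\chi_t=\prod_{k<t}\hat W_k/W_k$, and $\rho_k$ is a nuclear norm of $f_k/W_k$. Their Theorem 1 implies $\rho_k\ge\|\mu(p_{k+1})\|/\|\mu(p_k)\|$. For the Gaussian kernel, the products therefore cannot decay unless the predictive distributions spread out indefinitely. We obtain decay by discarding the component of each error along the exact filter, which normalization removes.

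Time-uniform bounds are classical under strong mixing (Del Moral and Guionnet, 2001; Le Gland and Oudjane, 2004). On non-compact spaces, the closest result is Theorem A of Del Moral and Gerber (2026). For arbitrary local errors of size $\Delta$ in total variation or Kolmogorov norm, they prove the bound $C\Delta\log(1+1/\Delta)$ when the likelihood provides confinement. Our proof works for any norm satisfying (A3), and Remark 1 removes their logarithm in total variation for fully observed additive-noise models. We also do not require the likelihood to confine the state. Del Moral et al. (2026) obtain the time-uniform rate $N^{-1/2}$ without a logarithm, for time-homogeneous models and conditionally independent, unbiased sampling.

Theorem 1 already handles unbounded data if the tolerance decreases. If $e^{w_t}=O(t^q)$ and $\hat\epsilon_t\le\epsilon t^{-Cq}$, then $\sup_Te_T=O(\epsilon)$, because $T/t\le1+T-t$. Restarts allow a fixed tolerance.

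**Theorem 2 (Recovery from arbitrary outliers).** *Assume (A1)–(A3), and fix $0<\gamma\le1/(2C)$. There is $C'$, depending only on $\gamma$ and the same quantities as $C$, such that every run of SKH with restarts and $\sup_t\hat\epsilon_t\le\epsilon$ satisfies*
$$e_T\le C'\epsilon\,\Lambda_T\quad\text{for all }T,\qquad \Lambda_T=\sum_{t\le T}\lambda^{T-t}e^{C'w_t}.$$
*Suppose further that the data are random and the constants are not. If $E_t\le E_t^*+\delta_t$, where $(E_t^*)$ is nonnegative, stationary and ergodic with mean less than $b$, and $\delta_t\ge0$ is almost surely summable, then $(\Lambda_T)_{T\ge1}$ is tight.*

Del Moral and Gerber (2026) note that model-generated observations satisfy their conditions only over finite horizons. Theorem 2 has no such restriction. For stationary, possibly misspecified data, Douc et al. (2014) control the asymptotic variance of the bootstrap filter uniformly in time. Theorem 2 is a non-asymptotic counterpart for every quadrature rule. Oudjane and Rubenthaler (2005) prove uniform convergence of a truncated particle filter in mean over the observations, whereas our bound holds for each sequence.

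All proofs are given in the supplementary material.

## 4 Examples

### 4.1 Detectable models with Gaussian noise

Consider $x_{t+1}=a_t(x_t)+v_t$ and $y_t=h_t(x_t)+u_t$, with standard Gaussian noises. Take $o_t(x)=e^{-|y_t-h_t(x)|^2/2}$, $g_t=\mathcal N(\xi_t,I)$, $p_1=g_1$ and
$$E_t=1+|\xi_{t+1}-a_t(\xi_t)|^2+|y_t-h_t(\xi_t)|^2.$$
Suppose that the $a_t$ are uniformly Lipschitz, and that $h_t-h_t(\xi_t)$ is uniformly bounded on $B_t(1)$. We call the model *detectable* if, for some norm $|\cdot|_*$, some $\varrho\in(0,1)$ and some $c_0$,
$$|a_t(x)-a_t(\xi_t)|_*\le\varrho|x-\xi_t|_*+c_0\big(1+|h_t(x)-h_t(\xi_t)|\big). \tag{4}$$
We call it *fully observed* if $|x-\xi_t|\le c_0(1+|h_t(x)-h_t(\xi_t)|)$. This implies detectability. The nonlinear benchmark in LLB is fully observed with $\xi_t=0$.

A linear model, with $a_t(x)=Ax$ and $h_t(x)=Hx$, satisfies (4) for every reference path if $A-LH$ has spectral radius less than one for some $L$. Indeed, write $A=(A-LH)+LH$ and choose a norm in which $A-LH$ contracts. Condition (4) also survives bounded nonlinear perturbations.

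**Proposition 3 (Admissible kernels).** *A detectable model satisfies (A1) and (A2). Use the kernel (1), with either $\alpha>0$, or $\alpha=0$ and a fully observed model. Then (A1)–(A3) hold in each of the following cases.*

*(a) The model is linear, $\kappa(x,x')=e^{-|x-x'|^2/2\sigma^2}$, and*
$$\sigma^2\big(\|A^\top A+H^\top H\|+2\alpha\big)<2.$$

*(b) The RKHS of $\kappa$ is the Sobolev space of integer order $k>d/2$. The maps $a_t,h_t$ are $C^k$, with derivatives of orders $1,\dots,k$ bounded by a fixed polynomial in $|x-\xi_t|$.*

LLB verify their one-step inequality only for a scalar model with $y_t=0$ and a small observation coefficient. Case (a) with $\alpha=0$ gives that inequality in every dimension, for every $y_t$ and every injective $H$.

For detectable linear models, the tightness condition of Theorem 2 holds, for large $b$, in two useful situations. With $\xi_t=0$, it holds for all stationary ergodic data of finite variance. With the observer $\xi_{t+1}=A\xi_t+L(y_t-H\xi_t)$, it holds for data from the model, even when $A$ is unstable. In that case $x_t-\xi_t$ is a stationary autoregression plus a geometrically decaying term.

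### 4.2 Rates in the number of particles

For bounded misfits and $\alpha=0$, (3) makes the Frank-Wolfe rate $O(N^{-1/2})$ uniform in time. Moment-matching rules, as in Litterer and Lyons (2012), give faster rates.

**Corollary 4 (Time-uniform fast rates).** *In Proposition 3, suppose that $\sup_tE_t<\infty$ and that $\alpha$ is small enough. Step 1 can be carried out with at most $N$ positively weighted particles so that $\sup_T(e_T+\hat\epsilon_T)$ is $O(e^{-cN^{1/d}})$ for some $c>0$ in case (a), and $O(N^{-k/d})$ in case (b).*

By comparison, the $O(1/N)$ rate of LLB requires a finite-dimensional RKHS and a fixed horizon.

### 4.3 Lower bounds

**Theorem 5 (Limits of the MMD guarantee).** *Consider Algorithm 1 for a linear model, with $p_1=\mathcal N(0,I)$ and the plain Gaussian kernel. Let $\epsilon\in(0,1)$. The runs below have all local errors at most $\epsilon$, and $c>0$ depends only on the model and $\sigma$.*

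1. *Let $(A,H)$ be detectable, with $H\ne0$ and $\ker H\not\subset\ker A$, and let $y_t=0$ for all $t$. For every $T$, some run satisfies*
$$\mathrm{MMD}(\hat p_T,p_T)\ge c\min(1,\epsilon\rho^{T-1}),\qquad \rho=\det(I+HH^\top)^{1/2}>1.$$
2. *Let $d=1$, $A=2$ and $H=1$. For every $y_1$, some run satisfies $e_2\ge c\min(1,\epsilon e^{y_1^2/4})$.*
3. *In that scalar model, some sequence $(y_1,0,0,\dots)$ and some run satisfy $\liminf_T\mathrm{MMD}(\hat p_T,p_T)\ge c$.*

Part 1 covers every observable system with fewer observations than states, including the two linear systems tested by LLB. For a detectable model with invertible $A$, nonzero $H$ and small bandwidth, the plain Gaussian kernel thus guarantees (3) exactly when $H$ is injective. Part 2 shows that exponential dependence on $w_t$ is necessary. Part 3 shows that Theorem 2 fails without restarts. These statements concern what a tolerance can guarantee. They do not say that Frank-Wolfe selects these particular points.

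## 5 Conclusion

Under a drift condition and local density bounds, SKH forgets its quadrature errors geometrically. Tail weights handle partial observation, and restarts handle outliers. Our constants are not optimized and may grow quickly with the dimension. Assumption (A1) also excludes the degenerate transitions that the fixed-horizon theory of LLB permits. Treating such transitions is a natural next step.

# Supplementary material

Constants $C,c>0$ may change from line to line. They never depend on time or on the run.

## A Estimates for the exact filter

The pairing argument in Lemma A.2 comes from Kleptsyna and Veretennikov (2008) and Douc et al. (2009). Observation-dependent sets appear in Douc et al. (2010), and weighted estimates under multiplicative drift in Whiteley (2013). We need versions that are linear in the perturbation and explicit in $w_t$.

Write $F_{s,t}=F_{t-1}\cdots F_s$, with $F_{s,s}$ the identity. By the definition of $w_t$,
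$$S_{s,t}:=\sum_{u=s}^{t-1}E_u\le b(t-s)+w_t.$$
For $\nu\ge0$, the measure $F_{s,t}\nu$ is the last marginal of the path measure
$$\mathsf P^\nu(dx_{s:t})=\nu(dx_s)\prod_{u=s}^{t-1}f_u(x_{u+1},x_u)\,dx_{u+1}.$$
Restricting to paths that stay in the unit balls, (A1) and $E_u\ge1$ give a constant $C_0\ge2K$ such that
$$(F_{s,t}\nu)(B_t(1))\ge\nu(B_s(1))\,e^{-C_0S_{s,t}}. \tag{5}$$
Put $\Gamma=2C_0b+1$, so that
$$e^{2C_0S_{s,t}-\Gamma(t-s)}\le e^{2C_0w_t}e^{-(t-s)}. \tag{6}$$

Fix $r\ge1$ with $\psi(r)\ge e^{8\Gamma}$. Call step $u$ of a path *central* if $x_u\in B_u(r)$ and $x_{u+1}\in B_{u+1}(r)$. Iterating (A2) gives
$$\int V_t(x_t)\prod_{u=s+1}^t\psi(|x_u-\xi_u|)\,d\mathsf P^\nu\le e^{KS_{s,t}}\nu(V_s).$$
A path with $j$ non-central steps lies outside $B_u(r)$ for at least $(j-1)/2$ indices $u\in(s,t]$. Hence
$$\int_{\{\text{at least }j\text{ non-central steps}\}}V_t(x_t)\,d\mathsf P^\nu\le C\,\nu(V_s)\,e^{C_0S_{s,t}-4\Gamma j}. \tag{7}$$

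**Lemma A.1 (Localization).** *Under (A1) and (A2), $p_t(V_t)\le Ce^{Cw_t}p_t(B_t(1))$ for all $t$.*

**Proof.** The case $t=1$ is assumed. For $t>1$, take $s=1$ and $\nu=p_1$, and split the paths according to their last central step $u$. Let $M_u=\int_{B_u(r)}o_u\,dF_{1,u}p_1$.

The paths up to time $u+1$ for which step $u$ is central have an endpoint density at most $KM_u$, supported in $B_{u+1}(r)$. Applying (7) from time $u+1$, those with no later central step contribute at most
$$CM_ue^{C_0S_{u,t}-4\Gamma(t-u)}$$
to $(F_{1,t}p_1)(V_t)$. On the other hand, (A1) at step $u$, followed by (5), gives
$$(F_{1,t}p_1)(B_t(1))\ge cM_ue^{-C_0S_{u,t}}.$$
By (6), the contribution is at most $Ce^{2C_0w_t}e^{-(t-u)}(F_{1,t}p_1)(B_t(1))$.

Paths with no central step satisfy the same bound with $u=1$, by (5), (7) and the assumption on $p_1$. Sum over $u$ and normalize. ∎

Since $V_t\ge1$ and $E_t\le b+w_{t+1}$, the lemma implies
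$$p_t(V_t)\le Ce^{Cw_t},\qquad p_t(B_t(1))\ge ce^{-Cw_t},\qquad W_t\ge ce^{-C\bar w_{t,t+1}}. \tag{8}$$

**Lemma A.2 (Linear forgetting).** *Under (A1) and (A2), there is $\lambda\in(0,1)$ with the following property. Let $s\le t$, and let $\pi$ be a probability measure with $\pi(V_s)\le G\pi(B_s(1))$. Put $M=(F_{s,t}\pi)(1)$ and $\pi_t=F_{s,t}\pi/M$. Every finite signed measure $\nu$ satisfies*
$$|(F_{s,t}\nu)(1)|\le CGe^{C\bar w_{s,t}}M\,|\nu|(V_s), \tag{9}$$
$$\|F_{s,t}\nu-(F_{s,t}\nu)(1)\,\pi_t\|\le CG^2e^{C\bar w_{s,t}}\lambda^{2(t-s)}M\,|\nu|(V_s). \tag{10}$$

**Proof.** The case $t=s$ is immediate, so let $n=t-s\ge1$. By linearity, we may assume $\nu\ge0$ and $\nu(V_s)=1$. Write $M_\nu=(F_{s,t}\nu)(1)$, and note that $\pi(B_s(1))\ge1/G$.

*Total mass.* Split the paths according to their first central step $u$, and put
$$J_u=\int_{B_{u+1}(r)}(F_{u+1,t}\delta_x)(1)\,dx.$$
By (7) on $[s,u]$ and $f_u\le K$, these paths have $\mathsf P^\nu$-mass at most $Ce^{C_0S_{s,u}-4\Gamma(u-s)}J_u$. By (5) on $[s,u]$ and (A1) at step $u$,
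$$M\ge cG^{-1}e^{-C_0S_{s,u+1}}J_u.$$
By (6), their mass is therefore at most $CGe^{2C_0w_{u+1}}e^{-(u+1-s)}M$. Paths with no central step have mass at most $CGe^{2C_0w_t}M$, by (5)–(7). Summing proves (9).

*Bad paths.* Call a path *bad* if it has more than $n/4$ non-central steps. By (5)–(7), the bad paths have mass at most
$$\beta:=CGe^{2C_0w_t}e^{-n}M$$
under each of $\mathsf P^\nu$ and $\mathsf P^\pi$.

Call step $u$ *quiet* if $E_u\le8b$. At most $S_{s,t}/(8b)\le n/8+w_t$ steps are not quiet. Two paths that are not bad therefore share at least $n/4-w_t$ quiet central steps.

*Pairing.* Let $\Pi_u$ be the kernel on pairs with density $f_u(x',x)f_u(\bar x',\bar x)$, and put $\eta=k_re^{-8Kb}$. For quiet $u$, let $\Pi'_u$ have density
$$\eta^2o_u(x)o_u(\bar x)\,\mathbf 1\{x,\bar x\in B_u(r)\}\,\mathbf 1\{x',\bar x'\in B_{u+1}(r)\}.$$
For other $u$, let $\Pi'_u=0$. By (A1), $0\le\Pi_u-\Pi'_u\le\Pi_u$. On a shared quiet central step, $\Pi_u-\Pi'_u\le\tau\Pi_u$, where $\tau=1-\eta^2/K^2\in(0,1)$.

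The measure $\nu\otimes\pi-\pi\otimes\nu$ is antisymmetric under exchange of the two coordinates. Each $\Pi_u$ preserves antisymmetry, and each $\Pi'_u$ annihilates antisymmetric measures. Its image under $\Pi_s,\dots,\Pi_{t-1}$ is thus unchanged if every $\Pi_u$ is replaced by $\Pi_u-\Pi'_u$. Separating the pairs that contain a bad path, this image has total variation at most
$$2\big(\tau^{n/4-w_t}M_\nu M+\beta M+\beta M_\nu\big).$$
Its first marginal is $M(F_{s,t}\nu-M_\nu\pi_t)$. Dividing by $M$ and using (9) proves (10), with $\lambda^2=\max(e^{-1},\tau^{1/4})$. ∎

## B Proof for Theorem 1

We start from the unnormalized recursion used by LLB. Let $Z_t=\prod_{k\le t}W_k$, $\hat Z_t=\prod_{k\le t}\hat W_k$ and $\nu_t=F_t(\hat p_t-\tilde p_t)$. Then
$$\hat Z_t\tilde p_{t+1}=F_t(\hat Z_{t-1}\tilde p_t)+\hat Z_{t-1}\nu_t,$$
and therefore
$$\hat Z_{T-1}\tilde p_T=Z_{T-1}p_T+\sum_{t<T}\hat Z_{t-1}F_{t+1,T}\nu_t.$$

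Apply the seminorm $\nu\mapsto\|\nu-\nu(1)p_T\|$. It vanishes on $p_T$ and equals $\hat Z_{T-1}e_T$ on the left-hand side. For each summand, use (10) with $s=t+1$ and $\pi=p_{t+1}$. Here $M=Z_{T-1}/Z_t$, and Lemma A.1 allows $G=Ce^{Cw_{t+1}}$. By (A3), $|\nu_t|(V_{t+1})\le e^{KE_t}\hat\epsilon_t$. Also,
$$\frac{\hat Z_{t-1}Z_{T-1}}{\hat Z_{T-1}Z_t}=\frac{\chi_t}{\chi_TW_t}.$$
Together with (8), this gives a constant $C_1\ge1$ such that
$$e_T\le C_1\sum_{t<T}\frac{\chi_t}{\chi_T}\lambda^{2(T-t)}e^{C_1\bar w_{t,T}}\hat\epsilon_t. \tag{11}$$

It remains to remove $\chi_t/\chi_T$. We have $\hat W_u-W_u=\nu_u(1)+(\tilde p_u-p_u)(o_u)$. Enlarging $C_1$ if necessary, (A3) and (8) give
$$|\hat W_u/W_u-1|\le C_1e^{C_1\bar w_{u,u+1}}(e_u+\hat\epsilon_u). \tag{12}$$
Define $D_t$ with the constant $C=C_1^2/(\lambda(1-\lambda))\ge2C_1$. Let $D_t^{(1)}\le D_t$ be the same expression with $C_1$ in place of $C$. Comparing terms in (12) shows that
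$$e_u\le D_u^{(1)}\quad\Longrightarrow\quad|\hat W_u/W_u-1|\le(1-\lambda)D_{u+1}. \tag{13}$$

Suppose that $D_t\le1$ for all $t\le T$. We prove $e_n\le D_n^{(1)}$ for $n\le T$ by induction, starting from $e_1=0$. If the claim holds before time $n$, then (13) gives $\hat W_u/W_u\ge\lambda$ for all $u<n$. Hence $\chi_t/\chi_n\le\lambda^{-(n-t)}$, and (11) gives the claim at time $n$.

This and (13) prove part 2. Part 1 follows from part 2 when $\max_{t\le T}D_t\le1$, and from $e_t\le2$ otherwise. If $E_t\le b$ for all $t$, then $w_t=0$ for all $t$, which gives (3). ∎

**Remark 1 (Other norms and heavy tails).** The proof uses the local errors only through (A3). If $V_t=1$, that inequality holds with total variation in place of the MMD, since $\|F_t\nu\|\le\|\nu\|$.

Consider an additive-noise model with uniformly Lipschitz $a_t$, uniformly bi-Lipschitz $h_t$, bounded residuals along $(\xi_t)$, and $p_1(B_1(1))>0$. Let the two noises have fixed, positive, continuous densities vanishing at infinity. Then (A1) holds with $E_t=1$, and $o_t(x)\le\zeta(|x-\xi_t|)$ for some bounded function $\zeta$ tending to zero. Choose $r_n\ge2^n$ so large that
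$$\mathbb E\min(1,|v_t|/r_n)\le2^{-n},\qquad \sup_{r'\ge0}\zeta(r')\min(1,r'/r_n)\le2^{-n}.$$
The function $\psi(r')=1+\sum_n\min(1,r'/r_n)$ is nondecreasing, unbounded and subadditive. Both $\mathbb E\psi(|v_t|)$ and $\sup\zeta\psi$ are finite. Since $|x'-\xi_{t+1}|\le C+C|x-\xi_t|+|v_t|$, (A2) holds with $V_t=1$. Thus (3) holds for these models with local errors measured in total variation.

## C Proof for Theorem 2

Since $e_T\le2$ and $\Lambda_T\ge1$, it suffices to treat $\epsilon$ below a fixed constant. Let $s\le T$ be the last restart time, with $s=1$ if there is none. Let $\pi_T$ be the exact filter at time $T$ started from $\tilde p_s$ at time $s$.

From time $s$ on, the run is an ordinary SKH run for a model satisfying the same assumptions. Its CUSUM statistic starts from zero, so it is bounded by $w_u$, and by $\gamma\log(1/\epsilon)$, for $s\le u\le T$. Its quantities $D_u$ are therefore at most $C\sqrt\epsilon/(1-\lambda)\le1$. Theorem 1 gives
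$$\|\tilde p_T-\pi_T\|\le C\epsilon\sum_{t<T}\lambda^{T-t}\sum_{u=t}^Te^{Cw_u}\le\frac{C\epsilon}{1-\lambda}\sum_{u\le T}\lambda^{T-u}e^{Cw_u}.$$

If there was no restart, then $\pi_T=p_T$. Otherwise, let $M_p$ and $M_g$ be the masses of $F_{s,T}p_s$ and $F_{s,T}g_s$. Apply (10) with $(\pi,\nu)=(g_s,p_s)$, and (9) with $(\pi,\nu)=(p_s,g_s)$. Using Lemma A.1, we get
$$M_p\|p_T-\pi_T\|\le Ce^{C\bar w_{s,T}}\lambda^{T-s}M_g,\qquad M_g\le Ce^{C\bar w_{s,T}}M_p.$$
The restart condition says that $1<\epsilon e^{w_s/\gamma}$. Therefore
$$\|p_T-\pi_T\|\le C\epsilon\,\lambda^{T-s}e^{(C+1/\gamma)\bar w_{s,T}}\le C\epsilon\Lambda_T$$
for $C'$ large enough. Adding the two estimates proves the error bound.

For tightness, extend $(E_t^*)$ to a stationary ergodic sequence on $\mathbb Z$, and set
$$w_t^*=\sup_{s\le t}\sum_{u=s}^{t-1}(E_u^*-b).$$
This sequence is stationary and almost surely finite, and $w_t\le w_t^*+\sum_u\delta_u$. Its increments are bounded in absolute value by the integrable variables $E_t^*+b$. By the ergodic theorem, $w^*_{-k}/k$ converges almost surely. The limit is zero, because stationarity gives convergence to zero in probability.

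Hence $\sum_{k\ge0}\lambda^ke^{C'w^*_{T-k}}$ is almost surely finite, with a law independent of $T$. After multiplication by the finite variable $e^{C'\sum_u\delta_u}$, it dominates $\Lambda_T$. ∎

## D Special case for Gaussian noise

### D.1 Proof for Proposition 3

Write $z=x-\xi_t$, $z'=x'-\xi_{t+1}$ and $v=x'-a_t(x)$. Let $\varphi$ be the standard Gaussian density, and scale the norm so that $|\cdot|_*\ge|\cdot|$.

*Local bounds and drift.* For $|z|,|z'|\le r$, we have $|v|\le Cr+\sqrt{E_t}$. For $|z|\le1$, we have $|y_t-h_t(x)|\le C+\sqrt{E_t}$. This gives (A1).

By (4) and convexity of the square,
$$|z'|_*^2\le\varrho|z|_*^2+C\big(E_t+|y_t-h_t(x)|^2+|v|^2\big).$$
There is thus $\theta_0>0$ such that $p_1(e^{\theta_0|z|_*^2})<\infty$ and, for $0<\theta\le\theta_0$,
$$\int f_t(x',x)e^{\theta|z'|_*^2}dx'\le2^{d/2}e^{E_t/4}e^{\theta\varrho|z|_*^2}. \tag{14}$$
This gives (A2), with $V_t=e^{\theta\varrho|z|_*^2}$ and $\psi(r)=e^{\theta(1-\varrho)r^2}$. The conditions on $p_1$ and $g_t$ hold for large $K$.

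*Kernel.* Under either hypothesis on $\alpha$, we have $e^{-\alpha|z|^2}o_t(x)^{1/2}\le e^{CE_t-c|z|^2}$. Also, $|z'|^2\le C(E_t+|z|^2+|v|^2)$. For $\theta$ small enough, it follows that
$$e^{-\alpha|z|^2}o_t(x)^{1/2}\int\varphi(v)^{1/2}V_{t+1}(x')\,dx'\le e^{CE_t-c|z|^2/2}. \tag{15}$$
For $|g|\le V_{t+1}$, put $\Phi_g(x)=e^{-\alpha|z|^2}\int f_t(x',x)g(x')\,dx'$. By (2),
$$|(F_t\nu)(g)|\le\sqrt2\,\|\Phi_g\|_{\mathcal H}\,\|\mu_t(\nu)\|_{\mathcal H_t}.$$
It therefore suffices to show that $\|\Phi_g\|_{\mathcal H}\le e^{CE_t}$.

(a) For fixed $x'$, the function $x\mapsto e^{-\alpha|z|^2}f_t(x',x)$ is a positive multiple of a translate of $e^{-x^\top Jx/2}$, where $J=A^\top A+H^\top H+2\alpha I$. This matrix is positive definite, because $\alpha>0$ or $H$ is injective. The squared RKHS norm of $e^{-x^\top Jx/2}$ is proportional to
$$\int\exp\big(-\omega^\top J^{-1}\omega+\sigma^2|\omega|^2/2\big)\,d\omega,$$
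which is finite since $\sigma^2\|J\|<2$. By translation invariance, each of these functions has norm equal to a fixed constant times its integral. Minkowski's inequality and (15) give
$$\|\Phi_g\|_{\mathcal H}\le C\iint e^{-\alpha|z|^2}f_t(x',x)V_{t+1}(x')\,dx\,dx'\le e^{CE_t}.$$

(b) Each $x$-derivative of order at most $k$ of $e^{-\alpha|z|^2}f_t(x',x)$ is bounded by that function times a fixed polynomial in $|z|$, $|y_t-h_t(x)|$ and $|v|$. The factors $o_t^{1/2}$ and $\varphi^{1/2}$ absorb the powers of the last two variables. By (15), the derivatives of $\Phi_g$ are bounded by a polynomial in $|z|$ times $e^{CE_t-c|z|^2/2}$. Their $L^2$ norms are at most $e^{CE_t}$. ∎

### D.2 Proof for Corollary 4

We use Tchakaloff's theorem (Bayer and Teichmann, 2006): given a finite measure on a measurable set and $n$ integrable functions, some nonnegative measure on at most $n$ points of that set has the same $n$ integrals.

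Take $\alpha\le\theta_0/8$ and $b\ge\sup_tE_t$. Put $U_t=e^{\theta_0\varrho|z|_*^2}$ and $m_t=\tilde p_t(e^{\theta_0|z|_*^2})$. Suppose first that $m_t\le m_*$. We construct a rule with $\hat p_t(U_t)\le\tilde p_t(U_t)$ and the stated local error, with constants depending on $m_*$.

Moving any mass outside $B_t(R)$ to $\xi_t$ does not increase the integral of $U_t$, and costs at most $2m_*e^{-\theta_0R^2/2}$ in the MMD of $\kappa_t$. We partition the remaining region into cells. On each cell, we match the integrals of $U_t$, $P$ and $e^{\alpha|z|^2}P$ for all polynomials $P$ of degree less than $q$. By (2), it suffices to bound the errors on $g$ and $e^{\alpha|z|^2}g$ for $\|g\|_{\mathcal H}\le1$.

(a) Use the single cell $B_t(R)$, with $R^2=\sigma^2q/(2e^2)$. The reproducing property bounds the $q$-th directional derivatives of $g$ by $\sigma^{-q}\sqrt{2^qq!}$. The Taylor remainder on the cell is thus at most
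$$\big(2eR^2/(\sigma^2q)\big)^{q/2}=e^{-q/2}.$$
The rule has at most $2q^d+2$ points and error $O(e^{-cq})$.

(b) Take $q=k$, a large integer $n$, and $R^2=C\log n$. Keep the unit cubes $\xi_t+j+[0,1)^d$, $j\in\mathbb Z^d$, that meet $B_t(R)$. Divide cube $j$ into $n_j^d$ equal cells, where $n_j=\lceil ne^{-\theta_0|j|^2/(8k)}\rceil$. This uses $O(n^d)$ points.

By the Bramble–Hilbert lemma, on each cell $g$ is uniformly within $Cn_j^{d/2-k}$ times its local Sobolev seminorm of a polynomial of degree less than $k$. Since $\tilde p_t$ has density at most one, the squared cell masses in cube $j$ sum to at most $n_j^{-d}\tilde p_t(\text{cube }j)$. By Cauchy–Schwarz and $m_t\le m_*$, cube $j$ contributes at most
$$Cn_j^{-k}e^{-\theta_0|j|^2/4}\le Cn^{-k}e^{-\theta_0|j|^2/8}.$$
Summing over $j$ gives an error $O(n^{-k})$.

It remains to propagate $m_t\le m_*$. If the local errors up to time $t$ are below a fixed constant, Theorem 1 and (8) give $\hat W_t\ge W_t/2\ge c$. By (14) and Jensen's inequality,
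$$m_{t+1}\le C_2\hat p_t(U_t)\le C_2\tilde p_t(U_t)\le C_2m_t^\varrho,$$
where $C_2$ does not depend on $m_*$. Take $m_*=\max(m_1,C_2^{1/(1-\varrho)})$. For all large $N$, induction gives $m_t\le m_*$ at every time, and (3) concludes the proof. ∎

## E Proof for Theorem 5

Throughout, take $\xi_t=0$ and $b=2$. The estimates (8) apply, since they do not use (A3).

**Part 1.** Here $p_t=\mathcal N(0,P_t)$ with $P_t\succeq I$, so
$$W_t=\det(I+HP_tH^\top)^{-1/2}\le1/\rho.$$
Choose $v$ with $Hv=0$ and $Av\ne0$, and let $u^n$ be uniform on $\{jnv:1\le j\le n\}$. The likelihood equals one on these points. Both $u^n$ and $F_tu^n$ consist of $n$ equally weighted components whose mutual distances tend to infinity, so their mean elements tend to zero.

Let $q_t^n$ be finitely supported probability measures converging weakly to $p_t$. Define
$$\hat p_t=(1-\omega_t)q_t^n+\omega_tu^n,\qquad \omega_1=\frac\epsilon2,\qquad \omega_{t+1}=\frac{\omega_t}{\omega_t+(1-\omega_t)W_t}.$$
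As $n\to\infty$,
$$\mu(\hat p_t)\to(1-\omega_t)\mu(p_t),\qquad \mu(\tilde p_{t+1})\to(1-\omega_{t+1})\mu(p_{t+1}).$$
Thus $\hat\epsilon_1$ has a limit at most $\epsilon/2$, and $\hat\epsilon_t\to0$ for $2\le t\le T$. The error at time $T$ tends to $\omega_T\|\mu(p_T)\|_{\mathcal H}$.

The odds $\omega_t/(1-\omega_t)$ are multiplied by at least $\rho$ at each step, so $\omega_T\ge\frac14\min(1,\epsilon\rho^{T-1})$. By (8), $\|\mu(p_T)\|_{\mathcal H}\ge p_T(\kappa(0,\cdot))\ge c$. Take $n$ large.

**Part 2.** Let $\hat p_1=(1-\epsilon/4)q_1^n+(\epsilon/4)\delta_{y_1}$, whose error is at most $\epsilon$ for large $n$. We have $W_1=2^{-1/2}e^{-y_1^2/4}$ and $p_2=\mathcal N(y_1,3)$. As $n\to\infty$, the density of $\tilde p_2$ converges pointwise, and hence in total variation, to that of
$$(1-\omega)p_2+\omega\,\mathcal N(2y_1,1),\qquad \omega\ge c\min(1,\epsilon e^{y_1^2/4}).$$
Gaussian distributions with variances $1$ and $3$ are at total variation distance bounded below, whatever their means. The claim follows.

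**Part 3.** Choose a finitely supported probability measure $q$ within MMD $\epsilon/4$ of $\mathcal N(0,1)$, with support in some interval $[-R,R]$. Let
$$\hat p_1=(1-\epsilon/4)q+(\epsilon/4)\delta_{R+1}.$$
For large $y_1$, the point $R+1$ has posterior weight at least $1-\epsilon/4$. Let $\hat p_2$ be $q$ translated by $2(R+1)$. The first two local errors are at most $3\epsilon/4$.

At later times, replace each Gaussian component of $\tilde p_t$ by the corresponding translate of $q$. This has error at most $\epsilon/4$. By induction, $\hat p_t$ is supported in $[R+2^{t-1},\infty)$ for $t\ge2$, so $\hat p_t(\kappa(0,\cdot))\to0$.

Since $E_t=1$ for $t\ge2$, the statistic $w_t$ is eventually zero. From then on, (8) gives $p_t(\kappa(0,\cdot))\ge c$, with $c$ independent of $\epsilon$ and $y_1$. As $\kappa(0,\cdot)$ has unit norm in $\mathcal H$, the claim follows. ∎
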